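\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\F{{\mathbb{F}}}
\def\A{{\mathcal{A}}}
\def\M{{\mathcal{M}}}
\def\one{{\mathbf{1}}}

\begin{document}

\title{On the Non-Convergence of the\\ Iterated Relative Gain Array\\ in Dimensions Four and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-24pt}
\begin{abstract}
Repeated application of the relative gain array (RGA), $G\mapsto G\circ G^{-T}$, is a textbook device for pairing the inputs and outputs of a control system. It is supported by the numerical observation that the iterates tend to a permutation matrix in all but borderline cases. We prove that this is false for real and for complex $n\times n$ matrices for every $n\geq4$: there are nonempty open sets of matrices whose iterates approach cycles, and the periods can be arbitrarily large. For $n\geq 8$ we also give a closed-form example of period two. For real matrices with $n\geq4$ we show that no finite combination of polynomial inequalities characterizes convergence to a permutation matrix, even up to a set of measure zero. In the positive direction we prove that, for every $n$ and almost every starting matrix, a nonsingular limit can only be a permutation matrix. The observation is correct for $n\leq2$, so $n=3$ is the only dimension left open.\\
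~\\
{\bf Keywords}: Attracting Cycles, Dimension Pinning, Hadamard Product, Input-Output Pairing, Iterative RGA, Relative Gain Array.
\end{abstract}

\section{Introduction}

The design of a decentralized controller begins with a decision about which input is to control which output. The relative gain array of the plant is the standard aid to that decision, and its advice is clearest when it is close to a permutation matrix. When it is not, one can take the RGA of the RGA, and continue. In numerical experiments this process soon produces a permutation matrix, and the exceptions appear to be ties that a small perturbation would break.

In this paper we show that this behavior depends on the dimension. For every $n\geq4$ there are $n\times n$ matrices whose iterates are all defined and bounded but never converge, and the same is true of every sufficiently small real or complex perturbation of them. These matrices can be taken to be entrywise positive, and their iterates approach cycles of arbitrarily large period (Theorem~\ref{main}). It follows that the iteration fails with positive probability under every distribution with a positive density. The construction also shows that, for real matrices with $n\geq4$, no finite list of polynomial sign conditions predicts success for almost every input (Theorem~\ref{semialg}).

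Part of the numerical observation does hold in all dimensions. Apart from a set of starting matrices of measure zero, the iterates cannot converge to a nonsingular matrix other than a permutation matrix (Theorem~\ref{fixed}). We do not settle the case $n=3$.

\section{Background}

The RGA was introduced by Bristol\,\cite{bristol}. Johnson and Shapiro\,\cite{js} studied it as a map on matrices, discussed its fixed points, and proved that its iterates converge to the identity when the starting matrix is positive-definite or an $H$-matrix. For general starting matrices the evidence has been numerical. Skogestad and Postlethwaite\,\cite[Ch.~3]{sp} recommend the iterative RGA for choosing pairings, and they report Wolff's finding\,\cite{wolff} that the limit is a permuted identity matrix except in borderline cases. We know of no earlier proof or disproof of this for any $n\geq3$.

Our starting point is the work of Uhlmann and Wang\,\cite{uw1}, who proposed {\em dimension pinning} for empirically observed properties of this kind: a counterexample bounds from above the dimensions in which the property can hold, and a proof bounds them from below. Their example was the nonnegativity of the inverse of the RGA (the IRGA) of a real positive-definite matrix. They proved it for $n\leq4$ and refuted it for $n\geq7$, and they have since proved it for $n\leq6$\,\cite{uw2}. That property is a polynomial inequality, and a single matrix refutes it. The property considered here involves infinitely many steps and allows exceptions, so a refutation must control the entire future of an open set of matrices.

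The dynamical principles that we use are classical. Attracting cycles are a familiar cause of failure for Newton's method\,\cite{cgs}. Creating one by returning a critical point to itself after a long stay near a repelling cycle is standard in one-dimensional dynamics\,\cite{dmvs}, and it parallels Newhouse's construction of sinks\,\cite{newhouse}. Multipliers transverse to an invariant subspace are treated in\,\cite{abs}, and the cone argument in Section~4 is the usual one from stable manifold theory\,\cite{shub}. The ingredients specific to the RGA are a trace formula at its fixed points, a family of matrices on which it has conserved quantities, and the cycles found in that family.

\section{The RGA and its Iterates}

Let $\F$ be $\R$ or $\C$. For nonsingular $G\in\F^{n\times n}$ the RGA is
\begin{equation}
\Phi(G)~\doteq~G\circ G^{-T},
\end{equation}
where $\circ$ is the Hadamard product and the transpose involves no conjugation. We write $\Phi^k$ for the $k$th iterate, and $\one$ for the all-ones vector. Two properties follow from the definition. First, $\Phi(G)$ lies in the affine space $\A$ of matrices with unit row and column sums. Second,
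\begin{equation}\label{scale}
\Phi(D_1GD_2)=\Phi(G)
\end{equation}
for nonsingular diagonal $D_1,D_2$. With $B=G^{-T}$, the derivative of $\Phi$ is
\begin{equation}\label{deriv}
D\Phi(G)[E]=E\circ B-G\circ(BE^TB).
\end{equation}
It vanishes at each permutation matrix, so the set of matrices whose iterates converge to a permutation matrix is open.

In the $2\times2$ case, with $t=g_{12}g_{21}/(g_{11}g_{22})$,
\begin{equation}
\Phi(G)=\frac1{1-t}\left[\begin{array}{rr}1&-t\\-t&1\end{array}\right].
\end{equation}
Each step replaces $t$ by $t^2$, and the iterates tend to a permutation matrix unless $|t|=1$. The numerical observation amounts to saying that the general case is similar:

\begin{conjecture}[after \cite{wolff,sp}]\label{conj}
For almost every $G\in\F^{n\times n}$ the iterates $\Phi^k(G)$ converge to a permutation matrix.
\end{conjecture}

Here ``almost every'' and ``null'' refer to Lebesgue measure. Our counterexamples form open sets, so they apply equally if ``borderline'' is read as ``nowhere dense.''

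\section{Toward the Conjecture: Fixed Points}

The simplest way for the conjecture to fail would be through another attracting fixed point. There are many candidates, such as $(\one\one^T-I)/(n-1)$ for $n\geq3$, but a trace computation excludes all of them.

\begin{lemma}\label{trace}
If $\Phi(G)=G$ and $G$ is not a permutation matrix, then $D\Phi(G)$ has an eigenvalue of modulus greater than one.
\end{lemma}

\begin{proof}
Let $S$ be the set of positions of the nonzero entries of $G$. The equation $G\circ B=G$ says that $b_{ij}=1$ on $S$. By (\ref{deriv}), $D\Phi(G)$ preserves the space of matrices supported on $S$, and its trace on that space is
\[
\sum_{(i,j)\in S}(b_{ij}-g_{ij}b_{ij}^2)=\sum_{(i,j)\in S}(1-g_{ij})=|S|-n.
\]
The image of that space consists of matrices supported on $S$ with zero row and column sums. These form a space of dimension $|S|-2n+\kappa$, where $\kappa$ is the number of components of the bipartite graph with edge set $S$. Every component contains a row and a column, so $\kappa\leq n$. If $\kappa=n$ then every component is a single edge, and $G\in\A$ is a permutation matrix. Hence $\kappa<n$, and the trace exceeds the rank. This is impossible if all eigenvalues have modulus at most one.
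\end{proof}

\begin{theorem}\label{fixed}
For every $n$ and almost every $G\in\F^{n\times n}$, all iterates $\Phi^k(G)$ are defined, and if they converge to a nonsingular matrix then it is a permutation matrix.
\end{theorem}

\begin{proof}
Assume $n\geq2$. At $G=2I-\one\one^T/n\in\A$ we have $B=(I+\one\one^T/n)/2$. If $E$ has zero row and column sums, the off-diagonal entries of (\ref{deriv}) are $(2e_{ij}+e_{ji})/(4n)$, and they determine $E$. Thus $\Phi$, as a rational map into $\A$ from either $\A$ or $\F^{n\times n}$, is a submersion outside a proper algebraic subset. Preimages of null subsets of $\A$ are therefore null. Since the singular matrices are null in $\A$, all iterates are defined almost everywhere.

Let $G_*$ be a fixed point other than a permutation matrix, and let $L$ be the derivative of $\Phi|_\A$ there. The image of $D\Phi(G_*)$ is tangent to $\A$, so the eigenvalue of Lemma~\ref{trace} is an eigenvalue of $L$. Split the tangent space as $E_+\oplus E_-$ according to the eigenvalues of modulus $>1$ and $\leq1$. For some $\varepsilon>0$ there are norms on the summands such that
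\[
|Lx_+|\geq(1+4\varepsilon)|x_+|,\qquad |Lx_-|\leq(1+\varepsilon)|x_-|.
\]
Use their maximum as the norm on the sum, and take a closed ball about $G_*$ in $\A$ on which $\|D\Phi-L\|\leq\varepsilon$. Let $Z$ be the closed set of points whose orbits stay in this ball.

Suppose two points of $Z$ have a difference $x$ with $|x_+|\geq|x_-|$. The difference $x'$ of their images satisfies $|x'_+|\geq(1+3\varepsilon)|x_+|$ and $|x'_-|\leq(1+2\varepsilon)|x_+|$. The same estimates then apply at every step, so boundedness forces $x=0$. Hence $Z$ meets each translate of $E_+\neq0$ in at most one point, and $Z$ is null by Fubini's theorem.

The interiors of countably many such balls cover all fixed points other than the permutation matrices. A nonsingular limit is a fixed point, so an orbit with such a limit either tends to a permutation matrix or enters one of countably many null sets $Z$. The latter happens only for a null set of starting matrices.
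\end{proof}

\section{Certifying Non-Convergence}

We therefore look for cycles. The cycles that we construct come in continuous families, and the following standard criterion allows for this.

\begin{lemma}\label{attract}
Let $F$ be analytic near $x_0\in\F^N$, and suppose that it fixes every point of an $e$-dimensional analytic submanifold $\M$ through $x_0$. If $DF(x_0)$ has $N-e$ eigenvalues of modulus less than one, counted with multiplicity, then every orbit starting sufficiently near $x_0$ stays in a prescribed neighborhood of $x_0$ and converges to a point of $\M$.
\end{lemma}

\begin{proof}
Take coordinates $(y,z)$ centered at $x_0$ with $\M=\{z=0\}$. Then $F(y,z)=(y+O(|z|),\,Q(y,z)z)$, where $Q$ is continuous and $Q(0,0)$ has spectral radius less than one. In a suitable norm $\|Q\|\leq\theta<1$ near the origin. Thus $z$ decays geometrically, and the total variation of $y$ is at most a constant times the initial value of $|z|$.
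\end{proof}

Next we use (\ref{scale}) to remove the diagonal scalings. Index the rows and columns of a matrix of order $d+1$ by $0,\ldots,d$. For such a matrix $G$ with no zero in row $0$ or column $0$, and for a $d\times d$ matrix $W$, put
\[
N(G)=\left(\frac{g_{00}\,g_{ij}}{g_{i0}\,g_{0j}}\right)_{i,j=1}^d,\qquad
\widehat W=\left[\begin{array}{cc}1&\one^T\\ \one&W\end{array}\right],\qquad
\Psi(W)=\Phi(\widehat W).
\]
By (\ref{scale}) we have $\Phi=\Psi N$, where juxtaposition denotes composition. The iteration is thus governed by $T=N\Psi$.

To compute $T$, let $Y=W^{-1}$, $r=Y\one$, $s=Y^T\one$ and $\sigma=1-\one^TY\one$. Block inversion gives
\[
\widehat W^{-T}=\frac1\sigma\left[\begin{array}{cc}1&-r^T\\-s&\sigma Y^T+sr^T\end{array}\right].
\]
Hence, on the open set where $W$ is nonsingular and $\sigma$ and all $r_i,s_i$ are nonzero,
\begin{equation}\label{T}
T(W)_{ij}=w_{ij}\left(1+\frac{\sigma\,y_{ji}}{s_i\,r_j}\right).
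\end{equation}
If $W$ is upper triangular then so is $Y$. It follows that {\em $T$ preserves upper triangular matrices and does not change their strictly upper entries}. These conserved entries act as parameters that we are free to tune, although $\Phi$ itself has none.

\section{Certifying Non-Convergence with a Scalar Recurrence}

Let $d\geq2$. Suppose that $W$ is upper triangular with diagonal entries $w_1,\ldots,w_d$, and that all its strictly upper entries equal a real number $\beta\neq0$. Put $u_i=1-\beta/w_i$ and $\Pi=u_1\cdots u_d$. Back substitution gives
\[
r_i=\frac1{w_i}\prod_{l>i}u_l,\qquad s_i=\frac1{w_i}\prod_{l<i}u_l,\qquad
y_{ji}=-\frac{\beta}{w_iw_j}\prod_{j<l<i}u_l\quad(j<i).
\]
The sum of the $r_i$ telescopes, and $\sigma=(\Pi-1+\beta)/\beta$. Substituting in (\ref{T}), we obtain
\begin{equation}\label{diag}
T(W)_{ii}=\frac{w_i^2}{\beta}\Big(1-(1-\beta)\prod_{l\neq i}u_l^{-1}\Big)
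\end{equation}
and
\begin{equation}\label{lower}
1+\frac{\sigma\,y_{ji}}{s_i\,r_j}=\frac{1-\beta}{\Pi}\qquad(j<i).
\end{equation}

In particular, equal diagonal entries remain equal. Write $G(\beta,w)$ for $\widehat W$ when every $w_i$ equals $w$, and with $u=1-\beta/w$ define
\begin{equation}\label{fmt}
m(w)=\frac{1-\beta}{u^{d}},\qquad
f(w)=w\,\frac{1-m(w)u}{1-u},\qquad
\tau(w)=\frac{2f(w)}{w}-m(w).
\end{equation}
These are rational functions of $w$ with no finite pole other than $w=\beta$. By (\ref{diag}), $T$ replaces $w$ by $f(w)$. This computation requires $w\neq0$, $w\neq\beta$ and $m(w)\neq1$. Both $w=0$ and the solutions of $m(w)=1$ are fixed by $f$. So for any orbit of $f$ that avoids $\beta$ and contains no fixed point,
\begin{equation}\label{orbit}
\Phi^{k+1}(G(\beta,w))=\Phi\big(G(\beta,f^k(w))\big)\qquad(k\geq0).
\end{equation}

At equal diagonal entries, the Jacobian of (\ref{diag}) with respect to $w_1,\ldots,w_d$ has diagonal entries $2f(w)/w$ and off-diagonal entries $m(w)$. It acts as $\tau(w)$ on vectors with zero sum, and it multiplies $\one$ by
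\begin{equation}\label{fprime}
f'(w)=\frac{2f(w)}w+(d-1)m(w).
\end{equation}
These three scalar functions control all perturbations of the matrix.

\begin{proposition}\label{cert}
Let $O$ be a real cycle of $f$ that avoids $\beta$ and has least period $p\geq2$. Suppose that
\begin{equation}\label{three}
\prod_{w\in O}|f'(w)|<1,\qquad \prod_{w\in O}|\tau(w)|<1,\qquad \prod_{w\in O}|m(w)|<1.
\end{equation}
Then for every $w\in O$ and $n\geq d+1$, the matrix $G(\beta,w)\oplus I_{n-d-1}$ has a neighborhood in $\F^{n\times n}$ in which every matrix has all its RGA iterates defined and approaching a cycle of least period $p$. The limiting cycle may depend on the starting matrix.
\end{proposition}

\begin{proof}
Group the entries of $W$ in the order strictly lower, strictly upper, diagonal. By (\ref{T}) and (\ref{lower}), $DT$ is block triangular at each point of the cycle, with diagonal blocks
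\[
mI,\qquad I,\qquad \tau I+m\one\one^T.
\]
Let $W_*$ be the point of the cycle given by $w$. Then $DT^p(W_*)$ has the eigenvalue $1$ with multiplicity $e=d(d-1)/2$, and the moduli of its other eigenvalues are the products in (\ref{three}).

Apply the implicit function theorem to the diagonal entries. For each nearby choice of the strictly upper entries it gives an upper triangular fixed point of $T^p$ near $W_*$. These fixed points form a manifold $\M_0$ of dimension $e$.

We have $\Phi^p=\Psi\,(T^{p-1}N)$ and $T^p=(T^{p-1}N)\,\Psi$. Consequently $\Psi$ embeds $\M_0$ as a manifold of fixed points of $\Phi^p$ through $G_*=\Psi(W_*)$. Moreover $D\Phi^p(G_*)$ and $DT^p(W_*)$ have the same nonzero eigenvalues, with multiplicities. The least period of $G_*$ is $p$ because $N\Phi^k(G_*)=T^{k+1}(W_*)$. Nearby fixed points of $\Phi^p$ then also have least period $p$.

Finally, (\ref{deriv}) shows that
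\[
D\Phi(G\oplus I)[E]=D\Phi(G)[E_{11}]\oplus0,
\]
where $E_{11}$ is the leading block of $E$. Appending an identity block therefore adds only zero eigenvalues. Lemma~\ref{attract} now applies to $\Phi^p$ at $G_*\oplus I$, and this point is the image of $G(\beta,w)\oplus I$ under $\Phi$.
\end{proof}

\section{The $8\times8$ case}

For $d=7$ the conditions (\ref{three}) can be met in closed form. Let $\rho\in(3/2,8/5)$ be a root of
\begin{equation}\label{rho}
3\rho^9=(4\rho+3)(4\rho^2+4\rho+3).
\end{equation}
Such a root exists because the left side is the smaller at $3/2$ and the larger at $8/5$. Put
\[
u_+=\frac{7\rho+3}{4\rho},\qquad u_-=-\frac{u_+}{\rho},\qquad
\beta=1-\frac{\rho\,u_+^7}{4\rho+3},\qquad w_\pm=\frac{\beta}{1-u_\pm}.
\]
Since $u_+>2$ and $\rho/(4\rho+3)>1/6$, we have $\beta<0$ and $w_-<0<w_+$. Numerically, $\rho\approx1.575$, $\beta\approx-44.9$, $w_+\approx36.6$ and $w_-\approx-18.6$.

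From the definitions and (\ref{rho}),
\[
m(w_+)=\frac{\rho}{4\rho+3},\qquad m(w_-)=-\rho^7m(w_+)=-\frac{4\rho^2+4\rho+3}{3\rho}.
\]
The quantities in (\ref{fmt}) now factor:
\begin{align*}
1-u_+&=-\frac{3(\rho+1)}{4\rho},& 1-m(w_+)u_+&=\frac{9(\rho+1)}{4(4\rho+3)},\\
1-u_-&=\frac{(\rho+1)(4\rho+3)}{4\rho^2},& 1-m(w_-)u_-&=-\frac{(\rho+1)(4\rho+3)^2}{12\rho^3}.
\end{align*}
Therefore
\[
\frac{f(w_+)}{w_+}=-\frac{3\rho}{4\rho+3}=\frac{w_-}{w_+},\qquad
\frac{f(w_-)}{w_-}=-\frac{4\rho+3}{3\rho}=\frac{w_+}{w_-},
\]
and $\{w_+,w_-\}$ is a cycle of period two. Equation (\ref{fprime}) gives $f'(w_+)=0$. The bounds on $\rho$ give
\begin{align*}
|\tau(w_+)\tau(w_-)|&=\frac{7(2\rho-3)(2\rho+1)}{3(4\rho+3)}<\frac{6}{27},\\
|m(w_+)m(w_-)|&=\frac{4\rho^2+4\rho+3}{3(4\rho+3)}<\frac{20}{27}.
\end{align*}
Proposition~\ref{cert} yields a first bound on the dimension.

\begin{theorem}\label{eight}
For $n\geq8$, the RGA iterates of every real or complex matrix sufficiently close to $G(\beta,w_+)\oplus I_{n-8}$ approach a cycle of least period two.
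\end{theorem}

\section{The $4\times4$ case}

Now let $d=3$, and display the dependence on $\beta$ by a subscript:
\[
G(\beta,w)=\left[\begin{array}{cccc}1&1&1&1\\1&w&\beta&\beta\\1&0&w&\beta\\1&0&0&w\end{array}\right],\qquad
\begin{aligned}
f_\beta(w)&=\frac{w^2(w^2-2w+\beta)}{(w-\beta)^2},\\[2pt]
m_\beta(w)&=\frac{(1-\beta)w^3}{(w-\beta)^3}.
\end{aligned}
\]
The functions $f_\beta,m_\beta,\tau_\beta$ are analytic in $(\beta,w)$ wherever $w\neq\beta$. At $\beta=0$ they reduce to
\[
f_0(w)=w^2-2w,\qquad m_0(w)=1,\qquad \tau_0(w)=2w-5,
\]
and $f_0$ is a Chebyshev map:
\begin{equation}\label{cheb}
f_0(1+2\cos\theta)=1+2\cos2\theta.
\end{equation}
We take $\beta$ small and positive. We first find a repelling cycle that satisfies the last two conditions in (\ref{three}). We then tune $\beta$ so that a critical point follows this cycle for a long time and returns to itself.

\medskip
\noindent{\bf The repelling cycle.}
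By (\ref{cheb}), the point $q_0=1+2\cos(8\pi/17)$ has period four under $f_0$, and $(f_0^4)'(q_0)=-16$. Its orbit is listed in Table~1.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|r|r|r|r|}
\hline
$\theta$&$8\pi/17$&$16\pi/17$&$2\pi/17$&$4\pi/17$\\ \hline
$w=1+2\cos\theta$&$1.1845$&$-0.9659$&$2.8649$&$2.4780$\\ \hline
$\tau_0(w)$&$-2.6309$&$-6.9319$&$0.7299$&$-0.0440$\\ \hline
upper bound for $1/w$&$0.85$&$-1.03$&$0.35$&$0.41$\\ \hline
\end{tabular}
\end{center}
\caption{The orbit of $q_0$, with $w$ and $\tau_0(w)$ rounded to four decimals.}
\end{table}

The inverse function theorem provides a closed interval $K\subset(1,1.2)$ centered at $q_0$ and, for all small $\beta$, a branch $\psi_\beta:K\to K$ of the inverse of $f_\beta^4$. This branch is analytic in $(\beta,w)$ and satisfies $|\psi_\beta'|\leq1/2$. We take $K$ so short that $|f_\beta^i|>1/2$ on $K$ for $0\leq i\leq3$ and all small $\beta$. The fixed point $q(\beta)$ of $\psi_\beta$ is analytic in $\beta$, with $q(0)=q_0$.

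\begin{lemma}\label{good}
For all sufficiently small $\beta>0$, the products of $|\tau_\beta|$ and of $|m_\beta|$ over the four-point cycle of $q(\beta)$ are both less than one.
\end{lemma}

\begin{proof}
At $\beta=0$ the first product is less than $2.64\cdot6.94\cdot0.73\cdot0.045<0.61$, and it is continuous in $\beta$. For the second, $\log m_\beta(w)=\beta(3/w-1)+O(\beta^2)$ uniformly near the cycle. The logarithm of the product is therefore
\[
\beta\Big(3\sum_w \frac1w-4\Big)+O(\beta^2),
\]
where the sum is over the orbit of $q_0$. By Table~1 this sum is less than $0.6$.
\end{proof}

\noindent{\bf The critical orbit.}
By (\ref{fprime}),
\[
f_\beta'(w)=\frac{2w}{(w-\beta)^3}\big(w^3-(1+2\beta)w^2+3\beta w-\beta^2\big).
\]
With $w=\beta z$ the cubic factor becomes $\beta^2\big(\beta z^3-(1+2\beta)z^2+3z-1\big)$. At $\beta=0$ the polynomial in $z$ has the simple root $z_0=(3+\sqrt5)/2$. Hence $f_\beta$ has a critical point $c(\beta)=z_0\beta+O(\beta^2)$, which is an analytic algebraic function of $\beta$. As $\beta\to0$,
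\[
f_\beta(c(\beta))/\beta\ \longrightarrow\ z_0(1-2z_0)=-11.09\ldots,
\]
so $10\beta\leq|f_\beta(c(\beta))|\leq12\beta$ for small $\beta>0$. Also, the identity
\begin{equation}\label{ratio}
\frac{f_\beta(w)}{w}=\frac{w-2+\beta/w}{(1-\beta/w)^2}
\end{equation}
shows that
\begin{equation}\label{expand}
1.1\,|w|\leq|f_\beta(w)|\leq4|w|\qquad\text{whenever } 10\beta\leq|w|\leq\tfrac12 .
\end{equation}
The critical orbit is thus pushed away from the origin. The next lemma sends it first to the repelling cycle and then to a prescribed target.

\begin{lemma}\label{steer}
Let $t(\beta)$ be real and continuous near $0$, with $t(0)=0$. For every sufficiently small $\beta_0>0$ there are an interval $[\beta_1,\beta_2]\subset(0,\beta_0]$, integers $l,h\geq1$, and a continuous function $a:[\beta_1,\beta_2]\to K$ with the following properties.
\begin{enumerate}
\item[(i)] Throughout the interval, $f_\beta^l(c(\beta))$ and $f_\beta^h(a(\beta))$ are defined without evaluating $f_\beta$ at its pole, and $f_\beta^h(a(\beta))=t(\beta)$.
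\item[(ii)] For every $j\geq1$, some $\beta$ in the interval satisfies $f_\beta^l(c(\beta))=\psi_\beta^j(a(\beta))$, and hence $f_\beta^{l+4j+h}(c(\beta))=t(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{cheb}), the iterated preimages of $2=1+2\cos(\pi/3)$ under $f_0$ are dense in $[-1,3]$. Choose $a_0$ in the interior of $K$ and $h\geq1$ with $f_0^{h-1}(a_0)=2$, so that $f_0^h(a_0)=0$. The orbits $0\mapsto0$ and $1\mapsto-1\mapsto3\mapsto3$ do not contain $2$. So the points $a_0,\ldots,f_0^{h-1}(a_0)$ avoid both $0$ and the critical point $1$. The implicit function theorem then gives, for all small $\beta$, a continuous solution $a(\beta)\in K$ of $f_\beta^h(a(\beta))=t(\beta)$.

Since $f_0(-1/2)=5/4$ and $f_0^2(1/2)=33/16$, we may also assume that
\begin{equation}\label{over}
f_\beta(-1/2)>1.2,\qquad f_\beta^2(1/2)>1.2\qquad(0<\beta\leq\beta_0).
\end{equation}
Put $v_k(\beta)=f_\beta^k(c(\beta))$. By (\ref{expand}) there is a least $k\geq1$ such that $|v_k(\beta)|\geq1/2$ for some $\beta\in(0,\beta_0]$. By induction, the functions $v_i$ with $1\leq i\leq k$ are continuous on $(0,\beta_0]$ and satisfy
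\[
10\beta\leq|v_i(\beta)|\leq12\cdot4^{i-1}\beta.
\]
There is consequently a least $\beta_2\in(0,\beta_0]$ with $|v_k(\beta_2)|=1/2$.

On $(0,\beta_2]$ the estimate (\ref{expand}) applies to $v_k$ as well. So $v_{k+1}$ and $v_{k+2}$ are continuous there, and they tend to zero with $\beta$. By (\ref{over}) we have $v_l(\beta_2)>1.2$ for $l=k+1$ or for $l=k+2$. Choose $\beta_1\in(0,\beta_2)$ with $v_l(\beta_1)<1$. Then (i) holds. The continuous function $\psi_\beta^j(a(\beta))$ takes its values in $K\subset(1,1.2)$, so (ii) follows from the intermediate value theorem.
\end{proof}

\begin{lemma}\label{sink}
For every $P\geq1$ there are arbitrarily small $\beta>0$ for which $c(\beta)$ lies on a cycle of $f_\beta$ that avoids $\beta$, has least period greater than $P$, and satisfies (\ref{three}).
\end{lemma}

\begin{proof}
Apply Lemma~\ref{steer} with $t=c$. Take $\beta_0$ small enough that Lemma~\ref{good} holds and $c(\beta)<1/2$ on $(0,\beta_0]$. For each $j$ we obtain a parameter in the fixed interval $[\beta_1,\beta_2]$ for which $c(\beta)$ returns to itself after $l+4j+h$ steps.

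Let $\chi$ denote either $|\tau_\beta|$ or $|m_\beta|$, and consider its product over these steps. By (i) and compactness, the first $l$ and last $h$ steps contribute a factor bounded independently of $j$. The remaining steps form $j$ blocks of four, which start at the points $\psi_\beta^i(a(\beta))$ for $1\leq i\leq j$. The $i$th of these points is within $2^{-i}$ of $q(\beta)$.

The product over a block is a continuous function of the parameter and the starting point on the compact set $[\beta_1,\beta_2]\times K$. By Lemma~\ref{good} it is less than one on the graph of $q$. So there are $\eta<1$ and $i_0$, independent of $j$, such that each block with $i\geq i_0$ contributes at most $\eta$. The whole product is therefore $O(\eta^j)$, and it is less than one for large $j$.

The least period $p$ divides $l+4j+h$, so the product over one period is also less than one. The product of the derivatives is zero because $c(\beta)$ is critical. Finally, the $4j$ consecutive points in the blocks have modulus greater than $1/2$. They differ from $c(\beta)$, and so $p>4j$.
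\end{proof}

This brings us to the principal result.

\begin{theorem}\label{main}
Let $n\geq4$ and let $\F$ be $\R$ or $\C$. For infinitely many integers $p\geq2$ there is a nonempty open subset of $\F^{n\times n}$ on which all RGA iterates are defined and approach a cycle of least period $p$. The open sets can be chosen to contain entrywise positive matrices. In particular, Conjecture~\ref{conj} is false for every $n\geq4$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{sink} with Proposition~\ref{cert}. The matrix $G(\beta,c(\beta))\oplus I_{n-4}$ is entrywise nonnegative, so each of its neighborhoods contains positive matrices.
\end{proof}

\begin{remark}
Every positive matrix has a doubly-stochastic diagonal scaling\,\cite{sinkhorn}. By (\ref{scale}), the conclusion of Theorem~\ref{main} therefore also holds near suitable doubly-stochastic matrices. In addition, the $k$th iterate of the IRGA map $G\mapsto\Phi(G)^{-1}$ of\,\cite{uw1} is $\Phi^k(G)^{-1}$ for odd $k$ and $\Phi^k(G)^{-T}$ for even $k$. So it too fails to converge on the open sets with $p\geq3$.
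\end{remark}

One might hope to screen out the failures in advance by polynomial inequalities. Recall that a set is {\em semialgebraic} if it is defined by a finite Boolean combination of such inequalities. Using Lemma~\ref{steer} with a different target shows that no such test exists.

\begin{theorem}\label{semialg}
For $n\geq4$, let $\mathcal C$ be the set of real $n\times n$ matrices whose RGA iterates converge to a permutation matrix. No semialgebraic set agrees with $\mathcal C$ up to a null set.
\end{theorem}

\begin{proof}
Consider the semialgebraic curve $\Gamma(\beta)=G(\beta,c(\beta))\oplus I_{n-4}$. By Lemma~\ref{sink} and Proposition~\ref{cert}, there are arbitrarily small $\beta>0$ for which $\Gamma(\beta)$ is interior to the complement of $\mathcal C$.

Now apply Lemma~\ref{steer} with $t(\beta)=\beta+\beta^2$. We have $f_\beta(t(\beta))\sim-1/\beta$, and (\ref{ratio}) gives $|f_\beta(w)|\geq2|w|$ for $|w|\geq10$ and $0<\beta\leq1$. So there are arbitrarily small $\beta>0$ for which the orbit of $c(\beta)$ avoids the pole and tends to infinity. Dividing the last three rows of $G(\beta,w)$ by $w$ shows that
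\[
\Phi(G(\beta,w))\ \longrightarrow\ \Phi\left(\left[\begin{array}{cc}1&\one^T\\0&I\end{array}\right]\right)=I\qquad(|w|\to\infty).
\]
By (\ref{orbit}), $\Gamma(\beta)$ lies in the open set $\mathcal C$ for these parameters.

Suppose that a semialgebraic set $S$ agrees with $\mathcal C$ up to a null set, and let $S^*$ be the closure of its interior. Then $S^*$ is semialgebraic, and the boundary of $S$ is null\,\cite[Ch.~2]{bcr}. It follows that $S^*$ contains $\mathcal C$ and misses the interior of its complement. Thus the semialgebraic set $\{\beta>0:\Gamma(\beta)\in S^*\}$ and its complement in $(0,\infty)$ both accumulate at $0$. This is impossible for a finite union of points and intervals.
\end{proof}

\section{Discussion}

Almost-everywhere convergence of the iterated RGA to a permutation matrix holds for $n\leq2$ and fails for $n\geq4$, over both the real and the complex numbers. In the terminology of\,\cite{uw1}, the last dimension in which it holds is pinned to $2$ or $3$. Our construction does not decide between them. For $n=3$ the limiting scalar map is $w^2-w$, whose fixed point at the origin has multiplier $-1$, and neither the expansion (\ref{expand}) nor the Chebyshev structure is available.

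For practice, the results separate two ways in which the method could go wrong. By Theorem~\ref{fixed}, a nonsingular limit that is not a permutation matrix is indeed a borderline event. By Theorem~\ref{main}, for $n\geq4$ the absence of any limit is not a borderline event, and a small perturbation of the plant model need not cure it. We have not estimated the volume of the open sets on which this happens. It may be very small, which would be consistent with the method's success in numerical experiments.

\begin{thebibliography}{99}

\bibitem{abs} P.~Ashwin, J.~Buescu and I.~Stewart, {\em From attractor to chaotic saddle: a tale of transverse instability}, Nonlinearity {\bf 9} (1996), 703--737.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy, {\em Real Algebraic Geometry}, Springer, 1998.

\bibitem{bristol} E.~H.~Bristol, {\em On a new measure of interaction for multivariable process control}, IEEE Trans.\ Automat.\ Control {\bf 11} (1966), 133--134.

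\bibitem{cgs} J.~H.~Curry, L.~Garnett and D.~Sullivan, {\em On the iteration of a rational function: computer experiments with Newton's method}, Comm.\ Math.\ Phys.\ {\bf 91} (1983), 267--277.

\bibitem{js} C.~R.~Johnson and H.~M.~Shapiro, {\em Mathematical aspects of the relative gain array $(A\circ A^{-T})$}, SIAM J.\ Algebraic Discrete Methods {\bf 7} (1986), 627--644.

\bibitem{dmvs} W.~de~Melo and S.~van~Strien, {\em One-Dimensional Dynamics}, Springer, 1993.

\bibitem{newhouse} S.~E.~Newhouse, {\em Diffeomorphisms with infinitely many sinks}, Topology {\bf 13} (1974), 9--18.

\bibitem{shub} M.~Shub, {\em Global Stability of Dynamical Systems}, Springer, 1987.

\bibitem{sinkhorn} R.~Sinkhorn, {\em A relationship between arbitrary positive matrices and doubly stochastic matrices}, Ann.\ Math.\ Statist.\ {\bf 35} (1964), 876--879.

\bibitem{sp} S.~Skogestad and I.~Postlethwaite, {\em Multivariable Feedback Control: Analysis and Design}, 2nd ed., Wiley, 2005.

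\bibitem{uw1} J.~Uhlmann and J.~Wang, {\em On radically expanding the landscape of potential applications for automated proof methods}, arXiv:1906.00931 (2019).

\bibitem{uw2} J.~Uhlmann and J.~Wang, {\em Entrywise nonnegativity of the inverse relative gain array in dimension six}, arXiv:2609.35558 (2026).

\bibitem{wolff} E.~A.~Wolff, {\em Studies on Control of Integrated Plants}, doctoral thesis, University of Trondheim, 1994; cited as reported in \cite{sp}.

\end{thebibliography}

\end{document}
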